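# The Minimax Cost of Delays in Linear Stochastic Approximation: A Two-Thirds Law under Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-time results for stochastic approximation (SA) with delays and Markovian sampling analyze particular update rules. We determine what the best possible algorithm can achieve. Consider linear SA in dimension $m$ with condition number $\kappa$, run by $N$ agents whose chains have mixing time $\tau_{mix}$ and whose messages have median delay $\tau$. For all values of these parameters, the minimax time to reach relative accuracy $\varepsilon$ is, up to logarithmic factors,

$$\tau+\tau_{mix}+\frac{\tau_{mix}\kappa^2}{N\varepsilon^2}+\min\Big\{\tau\kappa,\ \Big(\frac mN\Big)^{1/3}(\tau\kappa)^{2/3}\Big\}.$$

Thus the delay and the mixing time never multiply, but the delay and the noise do interact. Over a wide range, the optimal time grows as $\tau^{2/3}$ and falls as $N^{-1/3}$, and it is polynomially larger than the sum of the noise-free and delay-free costs. The upper bound is attained by a polynomial-time algorithm that needs no information about the delays. The lower bound holds for all randomized algorithms and rests on a new delocalization estimate for random linear systems. For nonlinear SA we show that the last term is replaced by $\tau\min\{\kappa,m\}$ whenever $m\ge\kappa$ or there are sufficiently many agents.

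## 1 INTRODUCTION

Stochastic approximation (Robbins and Monro, 1951) finds a root of an operator from noisy evaluations. In distributed reinforcement learning (RL), these evaluations are driven by Markov chains and reach the learner late. Adibi et al. (2024) gave the first finite-time analysis covering both effects. They showed that the standard delayed recursion slows down in proportion to the larger of the maximum delay and the mixing time. They also asked whether linear speedups in the number of agents survive delays and stragglers.

Their results, and the tightness statements that accompany them, concern specific recursions. This leaves open how much of the slowdown belongs to the problem itself:

*With delayed messages and Markovian sampling, how long must any algorithm run to find the root?*

Work on delayed optimization suggests an answer of the form "a statistical term, plus the delay times the number of noise-free iterations." We answer the question for linear SA, in every dimension and for every number of agents, and find that this form is not correct in general. A learner that is waiting for messages can spend its samples on learning the operator, and a rough model of the operator reduces the number of times it has to wait. We prove that the resulting exchange between samples and waiting is optimal.

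### 1.1 Related Works

The sources of our technical tools are listed in Appendix A.

• *SA under Markovian Sampling.* Finite-time bounds for linear SA are due to Bhandari et al. (2018) and Srikant and Ying (2019). The mixing time is known to be unavoidable in the statistical term (Nagaraj et al., 2020; Beznosikov et al., 2023). With delays, the closest works are Adibi et al. (2024) and its multi-agent extension by Dal Fabbro et al. (2024). Table 1 lists their guarantees.

• *Delays and Asynchrony in Optimization.* For stochastic gradient methods, the delay can be confined to a term that does not involve the noise (Agarwal and Duchi, 2011; Arjevani et al., 2020; Stich and Karimireddy, 2020). Asynchronous mini-batching extends this to irregular delays (Tyurin and Richtárik, 2023; Attia et al., 2024).

• *Lower Bounds.* Lower bounds under delays were proved by Woodworth et al. (2018) and Arjevani et al. (2020) for minimization, and by Censor and Shehu (2026) for monotone variational inequalities. Their rates do not depend on the dimension, and the time they require is linear in the delay. Simchowitz et al. (2018) and Braverman et al. (2020) used random matrices to bound the number of exact matrix-vector products needed in linear algebra. Our problem requires a joint bound on the number of *noisy* products and the number of *rounds* in which they are requested.

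### 1.2 Contributions

1. **A Lower Bound for All Algorithms:** Theorem 2 shows that every algorithm for linear SA needs the time displayed in the abstract, even when the delay is constant and known. This is the main result.

2. **A Matching Delay-Adaptive Algorithm:** Theorem 3 attains this time for arbitrary time-varying delays. Up to half of the messages may be arbitrarily late or lost. Together, the two theorems determine the optimal speedup for every number of agents.

3. **A New Proof Technique:** We measure how much of the solution lies in directions that the algorithm has not yet explored. Lemma 2 bounds the decrease of this quantity in one round, for every choice of queries.

4. **Nonlinear SA:** Under the general assumptions of Adibi et al. (2024), Theorem 1 gives a lower bound of order $\tau\min\{\kappa,m\}$, up to a logarithmic factor. It is tight when $m\ge\kappa$, and also when $N$ is large.

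*Scope.* The server chooses the query points and sees only values of the operator. Delays are independent of the data. For nonlinear SA with $m<\kappa$ and few agents, our upper and lower bounds do not match.

## 2 PROBLEM FORMULATION

### 2.1 SA under Markovian Sampling

We seek $\theta^*\in\mathbb R^m$ with $\bar g(\theta^*)=0$, where $\bar g(\theta)=\mathbb E_{o\sim\pi}[g(\theta,o)]$. Agent $i\in\{1,\dots,N\}$ observes a Markov chain $\{o_{i,t}\}_{t\ge1}$ on a general state space, with kernel $\mathsf P$ and stationary distribution $\pi$. The chains are independent and may start anywhere. The problem is *linear* if $g(\cdot,o)$ is affine for every $o$.

### 2.2 Exemplar Applications

Temporal difference (TD) learning with linear function approximation is a linear SA problem, as is least-squares regression with Markovian data. Variants of Q-learning and strongly convex optimization give nonlinear examples; see Adibi et al. (2024). Our upper bounds apply to each such problem under the assumptions below. Our lower bounds concern the class as a whole. A particular application can be easier if its messages reveal the underlying observation.

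### 2.3 SA with Delayed Updates

At each step $t=1,\dots,T$, a server assigns a point $\theta_{i,t}$ to agent $i$. The agent issues the message $g(\theta_{i,t},o_{i,t})$, labeled with $(i,t)$. The server can use this message from step $t+\tau_{i,t}$ onward, where $\tau_{i,t}\in\{1,2,\dots,\infty\}$. At step $T+1$ it outputs $\hat\theta$.

An *algorithm* is any randomized rule for choosing the points and the output. There is no restriction on its memory or computation. The constant-delay recursion of Adibi et al. (2024) is one such algorithm. Their time-varying model assigns a delay to each update, whereas ours assigns one to each message.

### 2.4 Assumptions and Definitions

**Assumption 1.** $\sup_o\|\mathsf P^{\tau_{mix}}(o,\cdot)-\pi\|_{TV}\le1/4$ for an integer $\tau_{mix}\geq 1$.

**Assumption 2.** $\bar g(\theta^*)=0$, and $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.

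**Assumption 3.** Each $g(\cdot,o)$ is $L$-Lipschitz, $\|g(\theta,o)\|\le L(\|\theta\|+\sigma)$, and $\|\theta^*\|\le\sigma$.

**Assumption 4.** The delays are fixed in advance, and at least half of the $NT$ messages have $\tau_{i,t}\le\tau$, for an integer $\tau\geq 1$.

Assumptions 2 and 3 are those of Adibi et al. (2024). Assumption 4 holds whenever the average delay is at most $\tau/2$.

Throughout, $\kappa=L/\mu$, $0<\varepsilon\le1/20$, and

$$\Lambda=\lceil2\log_2(16mNT/\varepsilon)\rceil .$$

An algorithm *succeeds* on a class of problems if $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon^2\sigma^2$ on every problem in the class, for all delays allowed by Assumption 4. The *minimax time* is the smallest $T$ at which some algorithm succeeds. Define

$$\mathcal T_0=\tau+\tau_{mix}+\frac{\tau_{mix}\kappa^2}{N\varepsilon^2},\qquad \mathcal T_{lin}=\mathcal T_0+\min\Big\{\tau\kappa,\ \Big(\frac mN\Big)^{1/3}(\tau\kappa)^{2/3}\Big\}. \tag{1}$$

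We write $f=-g$ and $F=-\bar g$. By rescaling $\theta$ and $g$, we may take $\mu=1$ and $L=\kappa$, and give $\sigma$ any convenient value.

## 3 WARM UP: NONLINEAR STOCHASTIC APPROXIMATION WITH CONSTANT DELAYS

**Table 1:** Time to reach relative accuracy $\varepsilon$, up to logarithmic factors. The first three rows come from tuning the step size in the cited results, which use their own delay model.

| Result | Problem class | Time | Type |
|---|---|---|---|
| Adibi et al. (2024), Theorem 2 | general, $N=1$ | $(\tau_{max}+\tau_{mix})\kappa^2/\varepsilon^2$ | upper bound |
| Adibi et al. (2024), Theorem 3 | general, $N=1$ | $\tau_{avg}\tau_{mix}\kappa^2/\varepsilon^2$ | upper bound |
| Dal Fabbro et al. (2024) | general, small $\varepsilon$ | $\tau_{avg}\tau_{mix}\kappa^2/(N\varepsilon^2)$ | upper bound |
| This paper | general, $m\ge\kappa$ | $\mathcal T_0+\tau\kappa$ | minimax |
| This paper | linear, all parameters | $\mathcal T_{lin}$ | minimax |

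Suppose every delay equals $\tau$, and split the steps into $\lceil T/\tau\rceil$ consecutive blocks of length at most $\tau$. We call these blocks *rounds*. The queries in a round can depend only on replies to earlier rounds. Our first result shows that, for nonlinear problems, many queries in one round are of little more use than one.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. If $T\le c\,\tau\min\{\kappa,m\}/\Lambda$, then no algorithm succeeds on all problems satisfying Assumptions 1–3. This holds even if there is no noise and every delay equals $\tau$.*

**Main Takeaways:** For nonlinear SA, the linear dependence on the delay is a property of the problem. The number of agents enters the bound only through $\Lambda$.

*Comments on the Analysis.* The root is a random sign vector, and the operator reveals its signs only up to the first one that the query gets wrong. The proof is in Appendix B.1. No affine operator can hide information in this way, because $m+1$ exact evaluations determine it in a single round.

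## 4 LINEAR STOCHASTIC APPROXIMATION: THE TWO-THIRDS LAW

**Theorem 2.** *There is a universal constant $c>0$ with the following property. If $T\le c\,\mathcal T_{lin}/\sqrt\Lambda$, then no algorithm succeeds on all linear problems satisfying Assumptions 1–3. This holds even if every delay equals $\tau$.*

**Main Takeaways:** Theorem 3 below shows that this bound is tight, which has three consequences.

*Delay and noise do not simply add.* Take $N=\tau_{mix}=1$, $m=\tau=\kappa^2$, and a constant $\varepsilon$. Without noise, $O(m+\tau)=O(\kappa^2)$ steps suffice. Without delay, $\tilde O(\kappa^2)$ steps suffice. With both, the minimax time is $\tilde\Theta(\kappa^{8/3})$. For comparison, the bounds of Adibi et al. (2024) give $\kappa^4$, and mini-batched extragradient gives $\kappa^3$.

*Delay and mixing do add.* No term in (1) contains both $\tau$ and $\tau_{mix}$.

*The optimal speedup.* The speedup in $N$ is linear as long as the term $\tau_{mix}\kappa^2/(N\varepsilon^2)$ dominates (1). After that, the time may stall at $\tau\kappa$. Once $N>m/(\tau\kappa)$, the last term of (1) falls as $N^{-1/3}$, until the time reaches $\tau+\tau_{mix}$.

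### 4.1 Overview of Our Proof Technique

The terms in $\mathcal T_0$ follow from two-point arguments. For the last term of (1) we take

$$F(\theta)=(I+W)\theta-\sqrt G\,e_1,$$

where $W$ is skew-symmetric with independent $\mathcal N(0,\nu)$ entries above the diagonal. The parameters satisfy

$$G\ge10,\qquad \nu=G^2/m\le10^{-4}/\ln(2m). \tag{2}$$

We show that an algorithm must either use $\Omega(G)$ rounds or collect enough samples to estimate a constant fraction of $W$.

• **Challenge 1: Every Direction Can Be Queried.** There may be far more than $m$ queries, so no subspace stays unexplored. We give the algorithm extra observations, chosen so that the posterior of $W$ always has the form $\hat W+Q^{1/2}W'Q^{1/2}$. Here $W'$ is a fresh copy of $W$ and $0\prec Q\preceq I$. Our potential is $\langle\theta^*,Q\theta^*\rangle$, the unexplored mass of the solution.

• **Challenge 2: Partial Knowledge Allows Prediction.** The algorithm can use $\hat W$ to anticipate several rounds of replies. We therefore need a one-round estimate that holds for every $\hat W$. Lemma 2 provides it.

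• **Challenge 3: The Unexplored Part Must Stay Large.** Lemma 2 needs a lower bound on the trace of a resolvent. This trace is an average of our potential over right-hand sides. The same lemma therefore controls its decrease, and a stopping time closes the argument.

### 4.2 Auxiliary Lemmas

In the next three lemmas, $W$ is as above, (2) holds, and $x_j=\sqrt G\,(I+W)^{-1}e_j$. Thus $\theta^*=x_1$.

**Lemma 1.** *For every $j$, we have $0.9\le\mathbb E\|x_j\|^2\le1$ and $\mathbb E\|x_j\|^4\le3$.*

The next lemma is the key estimate. It says that a subspace of dimension $q$, chosen in advance, captures only a fraction $O(1/G+q/m)$ of the solution.

**Lemma 2 (Delocalization).** *Fix a matrix $K$ with $K+K^\top\succeq2I$ and a vector $v$. Let $x=(K+W)^{-1}v$. Suppose that $\|x\|^2\le G$ almost surely and that $\nu\,\mathbb E\operatorname{tr}(K+W)^{-1}\ge G/2$. Then, for every fixed $0\preceq\Pi\preceq I$,*

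$$\mathbb E\langle x,\Pi x\rangle\le\Big(\frac{10}G+\frac{150\operatorname{tr}\Pi}m\Big)\big(1+\mathbb E\langle v,x\rangle\big).$$

Applying this estimate once per round gives the trade-off between samples and rounds.

**Lemma 3.** *Consider a procedure with $D-1$ rounds. In each round it uses its past observations to choose a predetermined number of unit vectors. For each such vector $u$ it observes $Wu+\omega\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of everything else. Suppose that it uses at most $n$ vectors in total, and that*

$$\zeta:=\frac{20D}G+\frac{300}m\Big(\frac{\nu n}{\omega^2}+9\Big)\le10^{-4}.$$

*Then its output $\hat x$ satisfies $\mathbb E\|\hat x-x_1\|^2\ge0.7$.*

## 5 DELAY-ADAPTIVE STOCHASTIC APPROXIMATION

We now give an algorithm that matches these lower bounds. Take $\mu=\sigma=1$. For a linear problem, write $f(\theta,o)=A(o)\theta-v(o)$ and $A=\mathbb E_\pi A(o)$. Set

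$$b=\Lambda\tau_{mix},\qquad n=\lceil NT/8\rceil,\qquad \delta=\min\big\{\kappa,\ 1+20\Lambda\kappa\sqrt{m/n}\big\}.$$

For a nonlinear problem, set $\delta=\kappa$ instead. In both cases, let

$$\eta=\frac1{4\delta},\qquad B=\Big\lceil\frac{110\kappa^2}{\delta\varepsilon^2}\Big\rceil,\qquad D=2\lceil4\delta\Lambda\rceil .$$

At the start of each step, the server reads the newly available messages in a fixed order.

1. **Probe.** Assign independent uniform points $u_{i,t}\in\{\pm1\}^m$ until $n$ messages issued after step $b$ have been read. Let $\tilde A$ be the average of $f(u_{i,t},o_{i,t})u_{i,t}^\top$ over these messages. If $\delta=\kappa$, set $\hat A=0$. Otherwise, let $\hat A$ be a matrix closest to $\tilde A$ in operator norm, subject to $\hat A+\hat A^\top\succeq0$.

2. **Pause** for $b$ steps.

3. **Iterate.** Starting from $\theta_0=0$, repeat $D/2$ times:
$$y_k=\theta_k-\eta(I+\eta\hat A)^{-1}\hat F(\theta_k),\qquad \theta_{k+1}=\operatorname{proj}\big(\theta_k-\eta\hat F(y_k)\big). \tag{3}$$
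Here $\operatorname{proj}$ is the projection onto the unit ball. Output the last iterate.

Each value $\hat F(\theta)$ comes from one *batch*. The server assigns $\theta$ to all agents until it has accepted $B$ messages issued during that batch, and averages the corresponding values of $f$. It accepts a message $(i,t)$ if $|t-t'|\ge b$ for every message $(i,t')$ accepted so far, in any batch.

**Theorem 3.** *Suppose Assumptions 1–4 hold. There is a universal constant $C$ such that:*

*(i) If $T\ge C\Lambda^3\,\mathcal T_{lin}$, the algorithm succeeds on all linear problems.*

*(ii) If $T\ge C\Lambda^3(\mathcal T_0+\tau\kappa)$, the algorithm with $\delta=\kappa$ succeeds on all problems.*

*(iii) If $T\ge C\Lambda^4\big(\tau_{mix}+m\tau+m\tau_{mix}\kappa^4/(N\varepsilon^2)\big)$, the center-of-gravity method with the same batching rule succeeds on all problems.*

Theorems 1–3 together give the following characterization.

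**Corollary 1.** *Up to factors polylogarithmic in the parameters, the minimax time of linear SA is $\mathcal T_{lin}$. The minimax time of general SA is $\mathcal T_0+\tau\min\{\kappa,m\}$ if $m\ge\kappa$ or $N\ge\tau_{mix}\kappa^4/(\tau\varepsilon^2)$.*

**Discussion and Insights.** The probes estimate $A$ to accuracy $\delta\approx\kappa\sqrt{m/(NT)}$, and (3) then needs about $\delta$ rounds instead of $\kappa$. Solving $T\approx\tau\delta$ for $T$ gives the exponent $2/3$.

Two design choices keep the mixing time out of this term. First, the probes are independent even though the observations are not, so the probing stage can use every message. Second, messages are spaced out separately for each agent, so the server does not wait for the chains to mix between iterations.

## 6 CONCLUSIONS AND FUTURE WORK

We determined the minimax time of linear SA under delays and Markovian sampling, up to logarithmic factors, for every dimension, condition number, and number of agents. We did the same for nonlinear SA in two regimes. Three questions remain.

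1. What is the minimax time of nonlinear SA when $m<\kappa$ and there are few agents?

2. Our hard operators are not gradients. What replaces the exponent $2/3$ when $A$ is symmetric?

3. In federated algorithms, agents choose their own queries between communications; see Dvinskikh et al. (2026) for affine problems. How much can this freedom reduce the last term of (1)?

---

# SUPPLEMENTARY MATERIALS

## A Related Work

**Lower bounds.** Theorem 1 follows the pattern introduced by Nemirovski (1994), in which hidden parameters can be discovered only a few at a time. Simchowitz et al. (2018) and Braverman et al. (2020) exploit the fact that the unqueried part of a Gaussian matrix remains Gaussian. The posterior representation in Lemma 3 is a version of this idea for noisy queries. Gaussian integration by parts is a standard way to study resolvents (Khorunzhy et al., 1996). We have not found Lemma 2, or the potential argument built on it, in earlier work.

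**Upper bounds.** The update (3) is a splitting method in the style of Tseng (2000). Beznosikov et al. (2021) and Kovalev et al. (2022) used such splittings to save communication when a similar operator is available locally. Our batching rule combines asynchronous mini-batching (Tyurin and Richtárik, 2023; Attia et al., 2024) with the usual thinning of Markovian data. Parts (ii) and (iii) of Theorem 3 therefore combine known ideas. Part (i) adds the probing stage, which builds the similar operator from delayed Markovian messages.

## B Proofs of the Theorems

### Preliminaries

We use four standard facts.

**(P1)** Assumption 1 implies $\sup_o\|\mathsf P^k(o,\cdot)-\pi\|_{TV}\le2^{-\lfloor k/\tau_{mix}\rfloor}$. Consider $r$ observations at fixed indices, spaced at least $\Lambda\tau_{mix}$ steps apart within each chain and equally far from its start. Their joint law is then within total variation distance $r2^{-\Lambda}$ of $\pi^{\otimes r}$.

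**(P2)** If $z$ is a standard Gaussian vector and $h$ is $\ell$-Lipschitz, then $\operatorname{Var}h(z)\le\ell^2$ and $\mathbb P(|h(z)-\mathbb Eh(z)|>t)\le2e^{-t^2/(2\ell^2)}$ (Boucheron et al., 2013). A standard Gaussian $m\times m$ matrix $Z$ satisfies $\mathbb P(\|Z\|>2\sqrt m+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(P3)** Let $U(z)$ be a smooth vector field with bounded derivative. Then $\mathbb E[z_aU_{a'}]=\mathbb E[\partial_aU_{a'}]$, and (Nualart, 2006, Section 1.3)

$$\mathbb E\big(\langle z,U\rangle-\operatorname{div}U\big)^2=\mathbb E\|U\|^2+\mathbb E\sum_{a,a'}\partial_aU_{a'}\,\partial_{a'}U_a .$$

**(P4)** Let $X_j$ be independent centered matrices with at most $m$ rows and columns. Suppose $\|X_j\|\le r$, and that $\sum_j\mathbb EX_jX_j^\top$ and $\sum_j\mathbb EX_j^\top X_j$ have norm at most $V$. Then $\|\sum_jX_j\|\le2\Lambda(\sqrt V+r)$ with probability at least $1-2me^{-\Lambda}$ (Tropp, 2012, Theorem 1.6).

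We also note that $2^{-\Lambda}\le\varepsilon^2/(16mNT)^2$.

If $T<\tau$ and every delay equals $\tau$, then no message arrives. The noise-free problems $F(\theta)=\theta\pm e_1$, with $\sigma=1$, cannot be distinguished, so no algorithm succeeds. In both lower bounds we may therefore assume $T\ge\tau$.

### B.1 Proof of Theorem 1

Since $T\ge\tau$, we have $\min\{\kappa,m\}\ge\Lambda/c$. Let $d=\min\{m,\lfloor\kappa/14\rfloor\}$. For small $c$, the number of rounds $D=\lceil T/\tau\rceil\le2T/\tau$ satisfies $D\Lambda\le d/2$.

Let $s\in\mathbb R^m$ have independent uniform signs in its first $d$ coordinates and zeros elsewhere. For $1\le i\le d$, define

$$a_i=\min\{1,\max\{0,2s_i\theta_i\}\},\qquad w_i=\min_{j\le i}a_j,\qquad w_0=1 .$$

Set $\sigma=\sqrt d$ and

$$V(\theta)=-\sum_{i=1}^d(w_{i-1}-w_i)s_ie_i,\qquad F(\theta)=2\big(\theta-w_ds+d\,V(\theta)\big).$$

*Assumption 2.* We have $F(s)=0$. If $w_{i-1}>w_i$, then $a_i<1$, so $s_i\theta_i<1/2$. Hence

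$$\langle V(\theta),\theta-s\rangle=\sum_i(w_{i-1}-w_i)(1-s_i\theta_i)\ge\tfrac12(1-w_d).$$

Moreover,

$$\langle\theta-w_ds,\theta-s\rangle=\|\theta-s\|^2+(1-w_d)\langle s,\theta-s\rangle\ge\tfrac12\|\theta-s\|^2-\tfrac d2(1-w_d).$$

Together these give $\langle F(\theta),\theta-s\rangle\ge\|\theta-s\|^2$.

*Assumption 3.* The map $a\mapsto(w_{i-1}-w_i)_i$ is continuous and piecewise affine. On each piece, its nonzero components are differences of consecutive record minima. Its Jacobian thus has at most two nonzero entries, each $\pm1$, in every row and column, and has norm at most 2. It follows that $V$ is 4-Lipschitz, and that $F$ has Lipschitz constant at most $2(1+2\sqrt d+4d)\le14d\le\kappa$. The growth bound follows from $F(s)=0$.

*Progress per round.* Let $F^{(j)}$ be obtained from $F$ by replacing $w_i$ with 0 for all $i\ge j\Lambda$. It depends only on $s_1,\dots,s_{j\Lambda}$. Consider a modified run in which round $j$ is answered using $F^{(j)}$.

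In this run, the queries of round $j$ are independent of the signs $s_i$ with $i>(j-1)\Lambda$. Each such query therefore has $w_{j\Lambda}=0$, and hence $F^{(j)}=F$, except with probability $2^{-\Lambda}$. So the true and modified runs coincide except with probability $NT2^{-\Lambda}\le0.1$.

The output of the modified run is independent of at least $d/2$ of the signs. With probability at least $1/2$, it has $s_i\hat\theta_i\le0$ for at least half of them. In the true run, therefore,

$$\mathbb E\|\hat\theta-s\|^2\ge0.4\cdot d/4>\varepsilon^2\sigma^2 .$$

The same bound then holds for some fixed $s$. ∎

### B.2 Proof of Theorem 2 and Related Lemmas

Write $W=\sqrt\nu\sum_{k<l}z_{kl}J_{kl}$, where $J_{kl}=e_ke_l^\top-e_le_k^\top$ and $z$ is standard Gaussian. For a fixed $K$ with $K+K^\top\succeq2I$, let

$$R=(K+W)^{-1},\qquad S=\nu\operatorname{tr}R .$$

Since $\langle y,(K+W)y\rangle\ge\|y\|^2$ for all $y$, we have $\|R\|\le1$, $\|Rv\|^2\le\langle v,Rv\rangle$, and $0\le S\le G^2$. Direct computation gives, for any matrix $X$,

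$$\partial_{kl}R=-\sqrt\nu\,RJ_{kl}R,\qquad \sum_{k<l}J_{kl}XJ_{kl}=X^\top-(\operatorname{tr}X)I. \tag{4}$$

Furthermore, $|dS|\le\nu\|R^2\|_F\|dW\|_F\le\nu\sqrt m\sqrt{2\nu}\,\|dz\|=\sqrt2\,\nu G\|dz\|$. By (P2) and (2),

$$\operatorname{Var}S\le2\nu^2G^2,\qquad \mathbb P\big(|S-\mathbb ES|>G/40\big)\le2e^{-1/(6400\nu^2)}\le m^{-3}. \tag{5}$$

#### B.2.1 Proofs of Auxiliary Lemmas

**Proof of Lemma 1.** Take $K=I$. Then

$$RR^\top=R^\top R=\tfrac12(R+R^\top). \tag{6}$$

By (P3), (4) and (6),

$$\mathbb E\operatorname{tr}(WR)=-\nu\sum_{k<l}\mathbb E\operatorname{tr}(J_{kl}RJ_{kl}R)=\nu\,\mathbb E\big[(\operatorname{tr}R)^2-\operatorname{tr}R\big].$$

Taking traces in $R+WR=I$ and multiplying by $\nu$ gives

$$G^2=(1-\nu)\,\mathbb ES+\mathbb ES^2 .$$

Hence $\mathbb ES^2\le G^2$ and $\mathbb ES\le G$. By (5), $(\mathbb ES)^2\ge G^2-G-2\nu^2G^2\ge0.81G^2$. Thus

$$0.9\,G\le\mathbb ES\le G. \tag{7}$$

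By (6), $\|x_j\|^2=GR_{jj}$. The law of $W$ is invariant under orthogonal conjugation. So $R_{jj}$ has the law of $\langle u,Xu\rangle$, where $X=RR^\top\succeq0$ and $u$ is an independent uniform unit vector. Given $X$, this variable has mean $\operatorname{tr}X/m=S/G^2$ and second moment

$$\frac{(\operatorname{tr}X)^2+2\operatorname{tr}X^2}{m(m+2)}\le\frac{3S^2}{G^4}.$$

Both claims follow. ∎

**Proof of Lemma 2.** Let $\bar S=\mathbb ES\ge G/2$, $\Sigma=\mathbb E[xx^\top]$, and $\beta=1+\mathbb E\langle v,x\rangle$. Note that $\beta\ge1+\mathbb E\|x\|^2$.

*Step 1: $Wx$ equals $\bar Sx$ plus a term that is small in each fixed direction.* Define

$$\psi=Wx-Sx+\nu R^\top x .$$

Fix a unit vector $e$. By orthogonal invariance, we may work in a basis in which $e=e_1$; in this step, subscripts on $x$ denote coordinates. Let $U_{kl}=\sqrt\nu\langle e,J_{kl}x\rangle$. By (4),

$$\langle z,U\rangle-\operatorname{div}U=\langle e,Wx\rangle+\nu\sum_{k<l}\langle e,J_{kl}RJ_{kl}x\rangle=\langle e,\psi\rangle .$$

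The only nonzero components of $U$ are $U_{1l}=\sqrt\nu\,x_l$ for $l\ge2$. Their derivatives are $\partial_{1k}U_{1l}=-\nu(R_{l1}x_k-R_{lk}x_1)$. Since $\|Re_1\|\le1$ and $\|R\|_F^2\le m$,

$$\sum_{a,a'}\partial_aU_{a'}\,\partial_{a'}U_a\le\sum_{k,l\ge2}(\partial_{1k}U_{1l})^2\le2\nu^2\|x\|^2+2\nu^2m\langle e,x\rangle^2 .$$

Now (P3) yields

$$\mathbb E\langle e,\psi\rangle^2\le2\nu\,\mathbb E\|x\|^2+2\nu G^2\langle e,\Sigma e\rangle .$$

Next, let $\phi=Wx-\bar Sx=\psi+(S-\bar S)x-\nu R^\top x$. Using (5), $|S-\bar S|\le G^2$ and $\|x\|^2\le G$, we get

$$\mathbb E\big[(S-\bar S)^2\langle e,x\rangle^2\big]\le\frac{G^2}{1600}\langle e,\Sigma e\rangle+\frac{G^5}{m^3}\le\frac{G^2}{1600}\langle e,\Sigma e\rangle+\nu .$$

We bound the square of a sum of three terms by three times the sum of their squares. Since $\nu\le10^{-4}$, this gives $\mathbb E\langle e,\phi\rangle^2\le9\nu\beta+\frac{G^2}{400}\langle e,\Sigma e\rangle$. As $e$ was arbitrary,

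$$\Phi:=\frac{\mathbb E[\phi\phi^\top]}{\bar S^2}\preceq\frac{36\beta}mI+\frac1{100}\Sigma. \tag{8}$$

*Step 2: The deterministic part of $x$ is small.* Let $M=(K+\bar SI)^{-1}$. The equation $(K+W)x=v$ becomes

$$x=Mv-M\phi. \tag{9}$$

We have $\|M\|\le1/\bar S$. The number $\alpha=\langle v,Mv\rangle$ satisfies $\alpha\ge\bar S\|Mv\|^2$ and $\alpha\ge\bar S\|M^\top v\|^2$. Also $\|\mathbb E\phi\|^2\le\bar S^2\|\Phi\|$. By (9),

$$\alpha=\mathbb E\langle v,x\rangle+\langle M^\top v,\mathbb E\phi\rangle\le\beta+\sqrt{\alpha\bar S\|\Phi\|}\le\beta+\frac\alpha2+\frac{\bar S\|\Phi\|}2 .$$

Therefore

$$\|Mv\|^2\le\alpha/\bar S\le4\beta/G+\|\Phi\|. \tag{10}$$

*Step 3: Closing the estimate.* Let $q=1+\operatorname{tr}\Pi$. For $X\succeq0$, define

$$[X]=\max\{\operatorname{tr}(YX):0\preceq Y\preceq I,\ \operatorname{tr}Y\le q\}.$$

Note that $[X]\ge\|X\|$. If $Y$ is feasible in this maximum, then so is $\bar S^2M^\top YM$. Applying (9), (10) and (8) in turn,

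$$[\Sigma]\le2\|Mv\|^2+2[\Phi]\le\frac{8\beta}G+4[\Phi]\le\frac{8\beta}G+\frac{144q\beta}m+0.04\,[\Sigma].$$

Hence $\operatorname{tr}(\Pi\Sigma)\le[\Sigma]\le\beta(9/G+150q/m)$. The lemma follows because $150/m\le1/G$. ∎

**Proof of Lemma 3.** By conditioning on its random seed, we may assume that the procedure is deterministic. Number the rounds $t=0,\dots,D-2$. Let

$$\Delta_t=\frac\nu{\omega^2}\sum uu^\top,$$

where the sum is over the vectors chosen in round $t$. Let $\Delta_{D-1}=9\hat u\hat u^\top$, where $\hat u$ is a unit vector whose span contains $\hat x$. The traces of these matrices are deterministic and sum to at most $\nu n/\omega^2+9$. Define

$$P_0=I,\qquad P_{t+1}=P_t+\Delta_t,\qquad Q_t=P_t^{-1}.$$

*Step 1: The posterior.* After round $t$, reveal two additional matrices:

$$(P_t-I)^{1/2}W\Delta_t^{1/2}+\sqrt\nu\,Z_t\qquad\text{and}\qquad\Delta_t^{1/2}W\Delta_t^{1/2}+\sqrt{2\nu}\,Z_t' .$$

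Here $Z_t$ and $Z_t'$ are fresh standard Gaussian matrices. Let $\mathcal F_t$ be generated by everything revealed before round $t$. Then $P_{t+1}$ is $\mathcal F_t$-measurable.

We claim that the posterior of $W$ given $\mathcal F_t$ is Gaussian, and that the quadratic part of its log-density is $-\frac1{4\nu}\operatorname{tr}(W^\top P_tWP_t)$. This holds for $t=0$. Round $t$ multiplies the density by Gaussian likelihoods. Their logarithms have total quadratic part equal to $-\frac1{4\nu}$ times

$$2\operatorname{tr}(W^\top W\Delta_t)+2\operatorname{tr}\big(W^\top(P_t-I)W\Delta_t\big)+\operatorname{tr}(W^\top\Delta_tW\Delta_t).$$

Since $W^\top=-W$, this expression equals $\operatorname{tr}(W^\top P_{t+1}WP_{t+1})-\operatorname{tr}(W^\top P_tWP_t)$. The claim follows by induction.

Let $\hat W_t=\mathbb E[W\mid\mathcal F_t]$. By the claim, given $\mathcal F_t$, the matrix $W_t'=P_t^{1/2}(W-\hat W_t)P_t^{1/2}$ has the prior law of $W$.

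*Step 2: One round.* Let $R=(I+W)^{-1}$ and $K_t=P_t^{1/2}(I+\hat W_t)P_t^{1/2}$. Then

$$K_t+K_t^\top=2P_t\succeq2I,\qquad (K_t+W_t')^{-1}=Q_t^{1/2}RQ_t^{1/2}.$$

By (6), the scaled trace of this resolvent is

$$S_t:=\nu\operatorname{tr}(Q_tR)=\nu\operatorname{tr}(R^\top Q_tR)=\frac Gm\sum_{j=1}^m\langle x_j,Q_tx_j\rangle. \tag{11}$$

For $v=\sqrt G\,P_t^{1/2}e_j$, the solution of $(K_t+W_t')x=v$ is $x=Q_t^{1/2}x_j$. It satisfies $\|x\|^2\le G$ and $\langle v,x\rangle=\|x_j\|^2$. Finally, $Q_t-Q_{t+1}=Q_t^{1/2}\Pi_tQ_t^{1/2}$, where

$$\Pi_t=I-\big(I+Q_t^{1/2}\Delta_tQ_t^{1/2}\big)^{-1},\qquad 0\preceq\Pi_t\preceq I,\qquad \operatorname{tr}\Pi_t\le\operatorname{tr}\Delta_t .$$

On the event $\mathbb E[S_t\mid\mathcal F_t]\ge G/2$, Lemma 2 therefore gives, for every $j$,

$$\mathbb E\big[\langle x_j,(Q_t-Q_{t+1})x_j\rangle\mid\mathcal F_t\big]\le\Big(\frac{10}G+\frac{150\operatorname{tr}\Delta_t}m\Big)\big(1+\mathbb E[\|x_j\|^2\mid\mathcal F_t]\big). \tag{12}$$

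*Step 3: Stopping.* Let $t_*$ be the first $t<D$ with $\mathbb E[S_t\mid\mathcal F_t]<G/2$, and let $t_*=D$ if there is none. Summing (12) over $t<t_*$ and using Lemma 1,

$$\mathbb E\langle x_j,(I-Q_{t_*})x_j\rangle\le\zeta\qquad\text{for every }j. \tag{13}$$

By (11) and (13), the variable $S_0-S_{t_*}$ is nonnegative and has mean at most $\zeta G$.

Let $p=\mathbb P(t_*<D)$. The definition of $t_*$ gives $\mathbb E[S_{t_*}\mathbf 1_{t_*<D}]\le pG/2$. By (5) and (7), $\mathbb E[S_0\mathbf 1_{t_*<D}]\ge0.9Gp-2\nu G$. Hence $0.4p\le\zeta+2\nu$, and so $p\le10^{-3}$. Using (13), Lemma 1 and the Cauchy–Schwarz inequality,

$$\mathbb E\langle x_1,Q_Dx_1\rangle\ge\mathbb E\langle x_1,Q_{t_*}x_1\rangle-\mathbb E\big[\|x_1\|^2\mathbf 1_{t_*<D}\big]\ge0.9-\zeta-\sqrt{3p}\ge0.8 .$$

On the other hand, $Q_D\preceq(I+9\hat u\hat u^\top)^{-1}=I-0.9\,\hat u\hat u^\top$. This implies

$$\langle x_1,Q_Dx_1\rangle\le\|x_1-\hat x\|^2+0.1\|x_1\|^2 .$$

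Taking expectations proves the lemma. ∎

#### B.2.2 Proof of Theorem 2

The quantity $\mathcal T_{lin}$ is a sum of four terms, and $T$ is at most $4c/\sqrt\Lambda$ times the largest one. Since $T\ge\tau$ and $c$ is small, the largest term is not $\tau$. Three cases remain.

**Case 1: The largest term is $\tau_{mix}$.** Let $k=\tau_{mix}$, so that $T\le k$. Consider a chain on $\{0,\dots,k\}$ that moves from $j$ to $j+1$ when $j<k$. From state $k$, it moves to 0 with probability $1/(4k)$ and otherwise stays. From any start, it is at $k$ after $k$ steps with probability at least $3/4$. Hence $\pi(k)\ge3/4$, and Assumption 1 holds.

Start all chains at 0, and take $f(\theta,o)=\theta\pm e_1\mathbf 1_{o=k}$ with $\sigma=1$. The two problems produce identical messages up to step $T$, and their roots are at least $3/2$ apart. So no algorithm succeeds.

**Case 2: The largest term is $\tau_{mix}\kappa^2/(N\varepsilon^2)$.** Let $h=4\varepsilon/\kappa$, and let $\pi_\pm$ be the distributions on $\{-1,1\}$ with means $\pm h$. Each chain starts at 1. At every step it is redrawn from $\pi_\pm$ with probability $p=\min\{1,2/\tau_{mix}\}$, and otherwise stays.

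Take $f(\theta,o)=\theta-\kappa oe_1$ with $\sigma=1$. Assumptions 1–3 hold, and the roots are $\pm4\varepsilon e_1$. By the chain rule and convexity, the Kullback–Leibler divergence between the two laws of the observations is at most $NTp\cdot3h^2\le384c\le1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. On one of the two problems, the error is thus at least $4\varepsilon$ with probability at least $1/4$. So no algorithm succeeds.

**Case 3: The largest term is $\tau\Gamma$, where $\Gamma=\min\{\kappa,(m\kappa^2/(N\tau))^{1/3}\}$.** We have $\Gamma^3N\tau\le m\kappa^2$ by definition, and $N\tau\Gamma\ge\kappa^2$ because this term is the largest. Hence $\Gamma^2\le m$. Set

$$G=\frac\Gamma{100\sqrt\Lambda},\qquad \omega^2=\frac{\kappa^2}{64m\Lambda},\qquad \sigma=10 .$$

Then $\nu\le10^{-4}/\Lambda$ and $1\le T/\tau\le400\,cG$. For small $c$, both $G$ and $m$ are large, and (2) holds.

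Let $\Xi$ be an $m\times m$ matrix with independent $\mathcal N(0,\omega^2)$ entries. Let the observations be independent copies of $o=\Xi\,\mathbf 1_{\|\Xi\|\le\kappa/2}$, which has mean zero. Define

$$f(\theta,o)=(I+W+o)\theta-\sqrt G\,e_1 .$$

Call $W$ *valid* if $\|W\|\le5G$ and $\|x_1\|\le10$. Since $1+5G\le\kappa/2$, every valid $W$ gives a linear problem that satisfies Assumptions 1–3, with $\theta^*=x_1$.

Fix an algorithm. We may assume $\|\hat\theta\|\le10$, because projecting onto this ball does not increase the error on valid problems. Run it with a random $W$ and with the untruncated noise $\Xi$.

The reply at $\theta=0$ is a known constant. A reply at $\theta\ne0$ is equivalent to $Wu+\omega\xi$, with $u=\theta/\|\theta\|$. The run is thus a procedure as in Lemma 3, with $n=NT$ and $D=\lceil T/\tau\rceil+1\le3T/\tau$. Moreover,

$$\frac DG\le1200\,c,\qquad \frac{\nu NT}{m\omega^2}=\frac{64\,\Gamma^2NT}{10^4\,m\kappa^2}\le\frac{4c\,\Gamma^3N\tau}{m\kappa^2}\le4c .$$

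For small $c$ we get $\zeta\le10^{-4}$, and Lemma 3 gives $\mathbb E\|\hat\theta-x_1\|^2\ge0.7$.

Let $\mathcal E$ be the event that $W$ is valid and all $NT$ noise matrices have norm at most $\kappa/2$. The matrix $W$ has the law of $\sqrt{\nu/2}\,(Z-Z^\top)$ for a standard Gaussian matrix $Z$. By Lemma 1 and (P2),

$$\mathbb P(\mathcal E^c)\le3\cdot10^{-4}+e^{-m/2}+NTe^{-\Lambda}\le4\cdot10^{-4}.$$

Consequently,

$$\mathbb E\big[\|\hat\theta-x_1\|^2\mathbf 1_{\mathcal E^c}\big]\le200\,\mathbb P(\mathcal E^c)+2\sqrt{3\,\mathbb P(\mathcal E^c)}\le0.2 .$$

On $\mathcal E$, the runs with truncated and untruncated noise coincide. So for some valid $W$, the mean squared error is at least $0.5$. This exceeds $\varepsilon^2\sigma^2$, which is at most $0.25$. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Auxiliary Lemmas

The indices of the messages that the algorithm uses depend only on the delays. They are therefore deterministic.

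**Lemma 4.** *If $T>4(D+1)\tau+8b+8bDB/N$, then the probing stage and $D$ batches of size $B$ are completed in time.*

**Proof.** Suppose not. Call a message *timely* if its delay is at most $\tau$. There are at least $NT/2$ timely messages, and we count them as follows.

- At most $(D+1)N\tau$ are issued in the last $\tau$ steps of the probing stage or of a batch.
- At most $2Nb$ are issued in the first $b$ steps or during the pause.
- Every other timely message is read while its stage or batch is still running. At most $n$ of these belong to the probing stage.
- Each remaining one is accepted, or lies fewer than $b$ steps from an accepted message of the same agent. There are at most $2bDB$ of these.

Since $n\le NT/4$, we obtain $NT/4\le(D+1)N\tau+2Nb+2bDB$. This contradicts the hypothesis. ∎

**Lemma 5.** *Suppose that probing is completed and that $n\ge256\Lambda^2\kappa^2b$. Then, with probability at least $1-\varepsilon^2/32$, the map $H(\theta)=F(\theta)-\hat A\theta$ is $\delta$-Lipschitz.*

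**Proof.** This is immediate if $\delta=\kappa$. Otherwise, the problem is linear and $n\ge m$. Assumption 3 gives $\|A(o)\|\le\kappa$ and $\|v(o)\|\le\kappa$. Let $\bar A$ be the average of $A(o_{i,t})$ over the $n$ probing messages.

First condition on the chains. The matrices $X=f(u,o)u^\top$ are then independent, with mean $A(o)$ and norm at most $2m\kappa$. They satisfy

$$\mathbb EXX^\top=m\big(A(o)A(o)^\top+v(o)v(o)^\top\big)\preceq2m\kappa^2I,\qquad \mathbb EX^\top X\preceq4m\kappa^2I .$$

By (P4), $\|\tilde A-\bar A\|\le10\Lambda\kappa\sqrt{m/n}$, except with probability $2me^{-\Lambda}$.

Next, split the probing messages into $b$ classes according to $t\bmod b$, and let $n_r$ be the size of class $r$. By (P1) and (P4), the sum of $A(o_{i,t})-A$ over class $r$ has norm at most $8\Lambda\kappa\sqrt{n_r}$, except with probability $n_r2^{-\Lambda}+2me^{-\Lambda}$. Since $\sum_r\sqrt{n_r}\le\sqrt{bn}$, we get

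$$\|\bar A-A\|\le8\Lambda\kappa\sqrt{b/n}\le1/2 .$$

The total failure probability is at most $(4mT+NT)2^{-\Lambda}\le\varepsilon^2/32$. Assumption 2 gives $A+A^\top\succeq0$, so $\|\hat A-A\|\le2\|\tilde A-A\|\le\delta$. ∎

#### B.3.2 Proof of Theorem 3

**Parts (i) and (ii).** *Running time.* Since $1\le\delta\le\kappa$, we have $D\le10\delta\Lambda$ and $DB\le1110\Lambda\kappa^2/\varepsilon^2$.

In the linear case, let $X=(m/N)^{1/3}(\tau\kappa)^{2/3}$. If $T\ge X$, then $\tau\kappa\sqrt{m/(NT)}=X^{3/2}/\sqrt T\le X$. Since also $\delta\le\kappa$, the hypothesis of part (i) implies

$$\tau\delta\le\tau+60\Lambda\min\{\tau\kappa,X\}.$$

For a large enough $C$, the hypotheses of Lemmas 4 and 5 therefore hold in both parts.

*Reduction to independent samples.* Condition on everything up to the end of the probing stage, and suppose that $H$ is $\delta$-Lipschitz. By (P1), the accepted observations are within total variation distance $NT2^{-\Lambda}\le\varepsilon^2/256$ of independent draws from $\pi$.

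The squared error never exceeds 4. Hence this replacement and the failure event of Lemma 5 together add at most $\varepsilon^2/4$ to the mean squared error. From now on, we take the accepted observations to be independent.

*One iteration.* Write $\theta=\theta_k$, $y=y_k$ and $r_k=\|\theta_k-\theta^*\|$. Let $\xi=\hat F(\theta)-F(\theta)$ and $\xi'=\hat F(y)-F(y)$. The update (3) gives

$$(I+\eta\hat A)(y-\theta^*)=\theta-\theta^*-\eta\big(H(\theta)-H(\theta^*)\big)-\eta\xi, \tag{14}$$

$$\theta-y-\eta\hat F(y)=\eta\big(H(\theta)-H(y)+\xi-\xi'\big). \tag{15}$$

By Assumption 3, $\mathbb E\|\xi\|^2\le4\kappa^2/B$. Since $\|(I+\eta\hat A)^{-1}\|\le1$, equation (14) gives $\|y\|\le4+\eta\|\xi\|$. Hence

$$\mathbb E\|\xi'\|^2\le\kappa^2\,\mathbb E(\|y\|+1)^2/B\le51\kappa^2/B .$$

Projection does not increase the distance to $\theta^*$, so

$$r_{k+1}^2\le r_k^2-2\eta\langle\hat F(y),y-\theta^*\rangle+\|\theta-y-\eta\hat F(y)\|^2-\|\theta-y\|^2 .$$

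By (15) and $\eta\delta=1/4$, the third term on the right is at most $\frac18\|\theta-y\|^2+4\eta^2(\|\xi\|^2+\|\xi'\|^2)$. Since $\xi'$ has conditional mean zero, Assumption 2 gives

$$\mathbb E\langle\hat F(y),y-\theta^*\rangle\ge\mathbb E\|y-\theta^*\|^2\ge\tfrac12\mathbb Er_k^2-\mathbb E\|\theta-y\|^2 .$$

The total coefficient of $\mathbb E\|\theta-y\|^2$ is $2\eta+\frac18-1$, which is negative. Thus

$$\mathbb Er_{k+1}^2\le(1-\eta)\,\mathbb Er_k^2+220\,\eta^2\kappa^2/B .$$

After $D/2\ge\Lambda/\eta$ iterations, the mean squared error is at most $e^{-\Lambda}+220\eta\kappa^2/B\le3\varepsilon^2/4$. Adding the $\varepsilon^2/4$ from the reduction proves (i) and (ii).

**Part (iii).** Let $\rho=\varepsilon/(8\kappa)$, and use batches of size $B=\lceil(18\Lambda\kappa/\rho)^2\rceil$. Maintain a convex body, initially the ball of radius 2 about the origin. Compute $\hat F(\theta)$ at its centroid $\theta$. If $\|\hat F(\theta)\|\le\varepsilon/2$, output $\operatorname{proj}(\theta)$. Otherwise, intersect the body with the halfspace $\{y:\langle\hat F(\theta),y-\theta\rangle\le0\}$. If the method has not stopped in time, output 0.

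By (P1) and (P4), every batch has error at most $\rho$, except with probability $\varepsilon^2/64$. Assume that this is the case. If the method stops, then $\|\theta-\theta^*\|\le\|F(\theta)\|\le5\varepsilon/8$.

If it does not stop, then $\|F(\theta)\|\ge3\varepsilon/8$, so $r=\|\theta-\theta^*\|\ge3\rho$. Hence

$$\langle\hat F(\theta),\theta-\theta^*\rangle\ge r^2-\rho r\ge6\rho^2 .$$

As $\|\hat F(\theta)\|\le3\kappa$, the body always contains the ball of radius $2\rho^2/\kappa$ about $\theta^*$.

A cut through the centroid of a convex body removes at least a fraction $1/e$ of its volume (Grünbaum, 1960). The method therefore stops after $D=O(m\log(\kappa/\varepsilon))$ batches. Since $NT\ge\kappa$, this is $O(m\Lambda)$. By Lemma 4, these batches are completed in time for a large enough $C$. The mean squared error is at most $(5\varepsilon/8)^2+4\varepsilon^2/64\le\varepsilon^2$. ∎
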